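# Streaming Submodular Maximization under a $k$-Set System Constraint with Polynomial Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how closely a streaming algorithm with a few passes and polynomial memory can approach the offline ratio $k+o(k)$ for submodular maximization over $k$-set systems. Let the memory be roughly $n^\delta$, let $g=\lceil 1/\delta\rceil-1$, and let the number of passes be $p>g$. We prove that, up to a factor of $1+o(1)$ as $k$ grows, the optimal approximation ratio is $k\cdot\frac{p}{p-g}$ in polynomial time and $k\cdot\frac{p-1}{p-g}$ with unbounded computation. The algorithms handle every non-negative submodular objective. The lower bounds hold for linear objectives and allow any encoding of the memory, and the second one holds even for $k$-extendible systems. In particular, with two passes and $n^{0.99}$ memory, polynomial time algorithms are worse than unrestricted ones by a factor tending to $2$.

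## 1 Introduction

Submodular functions model selection tasks in which an item is worth less once similar items have been chosen. Formally, $f\colon 2^{\mathcal N}\to\mathbb R_{\ge0}$ is **submodular** if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal N$. We study the problem of approximating
$$\mathtt{OPT}=\max_{A\in\mathcal I}f(A),$$
where $(\mathcal N,\mathcal I)$ is a $k$-set system. This class contains the $k$-extendible systems, which contain the intersections of $k$ matroids. We write $n=|\mathcal N|$, and $\rho$ for the largest size of a feasible set.

Offline, greedy algorithms achieve a ratio of $k+o(k)$ [13, 15, 18], and polynomially many oracle queries cannot beat $k$ [5]. In a stream the known ratios are much weaker. With one pass and memory nearly linear in $\rho$, Haba, Kazemi, Feldman and Karbasi [16] obtained $O(k^2\log k)$ for $k$-set systems and $O(k\log k)$ for $k$-extendible systems.

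A machine that cannot store its input can often store $\sqrt n$ or $n^{1/3}$ elements and read the input a few times. How much of the offline guarantee does this recover? In this paper, we answer the question up to lower order terms. Say that an algorithm has *memory exponent* $\delta\in(0,1)$ if it uses $n^\delta\cdot\operatorname{poly}(\rho,\log n)$ bits, and let $g$ be the integer with
$$\frac1{g+1}\le\delta<\frac1g .$$
For $k$-set systems and $p>g$ passes we prove the following bounds (Theorems 5 and 13).

| | Polynomial time | Unbounded computation |
|---|---|---|
| Algorithm, linear $f$ | $k\frac{p}{p-g}$ | $k\frac{p-1}{p-g}+1$ |
| Algorithm, monotone $f$ | $(k+1)\frac{p}{p-g}$ | $(k+1)\frac{p-1}{p-g}+1$ |
| Algorithm, general $f$ | $(k+O(\sqrt k))\frac{p}{p-g}$ | $(k+O(\sqrt k))\frac{p-1}{p-g}$ |
| Lower bound, linear $f$ | $k\frac{p}{p-g}-p^2$ | $k\frac{p-1}{p-g}-p^2$ |

For example, with memory $n^{1/3}$ the best polynomial time ratios for three, four and five passes are about $3k$, $2k$ and $5k/3$. Raising the memory to $n^{0.49}$ does not change these leading terms. In general, for large $k$, a polynomial time ratio of $(1+\varepsilon)k$ takes about $g(1+1/\varepsilon)$ passes. We also show that $(1+o(1))k\frac{p-1}{p-g}$ is optimal for $k$-extendible systems when computation is unbounded (Theorem 15).

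The algorithm combines known sampling ideas with an exact count. After each pass it runs a greedy algorithm on a sample, and the sampling ensures that no element could have changed more than $g$ of these $p$ runs. Thus, an average run accounts for a $\frac{p-g}{p}$ fraction of the optimum.

Our main contribution is the proof that this averaging loss is unavoidable. We divide the optimum into many levels of equal value, and hide each level behind $g$ pointers, each of which costs the algorithm one pass. Since $p>g$, no level can resist in every pass. The levels therefore take turns, and the constraint prevents the gains of different passes from being combined.

To achieve this, elements found late must invalidate elements found early. A conflict between pairs would let the algorithm use the early element as a probe for finding the late one ahead of time. We avoid this by invalidating an element only when *two* witnesses, from different parts of the stream, agree that it is wrong.

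**Paper Structure.** Section 2 defines the model and recalls the offline algorithms we use. Section 3 presents our streaming algorithm. Section 4 constructs the hard streams, and Section 5 places constraints on them and derives the lower bounds.

### 1.1 Related Work

For linear objectives and one pass, Crouch and Stubbs [11] obtained a ratio of $(1+\varepsilon)k^2$ for $k$-set systems, and Feldman and Haba [12] obtained $O(k\log k)$ for $k$-extendible systems. Buchbinder, Feldman, Liu and Sarkar [7] used a layered instance to prove a one-pass lower bound of $\Omega(k^2)$ for $k$-set systems, against algorithms that store elements explicitly. They also showed that random arrival order allows a ratio of $O(k)$.

Aggarwal [1] sharpened the random order results, reaching a ratio below $k+1$ for linear objectives in polynomial time. He also proved that beating $k$ with a constant number of passes requires $\Omega(n)$ memory. We know of no published lower bound above $k+O(1)$ for two or more passes. For $k$-matchoids with access to the individual matroids, multi-pass local search approaches $k+1$ for monotone objectives [17].

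The closest algorithms to ours are the sample-and-prune method of Kumar et al. [19] and the framework of Barbosa et al. [6], which approaches the offline ratio in $O(1/\varepsilon)$ MapReduce rounds. Lemma 2 below is the consistency property used in [6]. Sampling frequent violators more heavily is due to Clarkson [9], and has been applied in streams to linear programming [3] and matching [2].

Our communication problem is related to tree pointer jumping [8] and to the chain problem [10]. From [14] we take the idea of fixing the oracle in advance and hiding only which elements appear in the stream. The hidden set used against polynomially many queries follows [5]. A trade-off between space, passes and approximation was recently obtained for set cover [4].

## 2 Preliminaries and Notation

We write $A+u$ for $A\cup\{u\}$, $f(u\mid A)$ for $f(A+u)-f(A)$, and $[a]$ for $\{1,\dots,a\}$. A pair $(\mathcal N,\mathcal I)$ is an *independence system* if $\mathcal I\subseteq2^{\mathcal N}$ is non-empty and closed under taking subsets. A *base* of $E\subseteq\mathcal N$ is a maximal independent subset of $E$. Throughout, $k\ge2$.

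**Definition 1.** An independence system is a *$k$-set system* if $|A|\le k|B|$ whenever $B$ is a base of a set $E$ and $A\subseteq E$ is independent. It is *$k$-extendible* if, for all independent $S\subseteq T$ and $u\notin T$ with $S+u\in\mathcal I$, some $Y\subseteq T\setminus S$ of size at most $k$ has $(T\setminus Y)+u\in\mathcal I$.

**The model.** Elements have names of $O(\log n)$ bits and arrive in an adversarial order, which is the same in every pass. The algorithm knows $n$, $k$ and an upper bound $\rho$ on the size of independent sets. Its ratio is $\alpha$ if its output has expected value at least $\mathtt{OPT}/\alpha$, where an output that is not an independent subset of $\mathcal N$ has value zero.

Our algorithm queries the value and independence oracles only on stored elements. Our lower bounds allow more: the memory may be encoded arbitrarily, random bits are free, and any set of names may be queried. An answer is promised to be meaningful only if all the names in the query belong to $\mathcal N$, so the oracles are not a test for membership in the stream.

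**The offline algorithm.** The greedy algorithm repeatedly adds a feasible element with the largest positive marginal gain, breaking ties by name. On $k$-set systems its ratio is $k$ for linear objectives [18] and $k+1$ for monotone submodular ones [15].

For general non-negative submodular objectives, RepeatedGreedy [13] has ratio $k+O(\sqrt k)$. It runs the greedy algorithm $r=O(\sqrt k)$ times, each time excluding the elements picked earlier. It then applies a deterministic unconstrained maximization algorithm inside each greedy solution, and returns the best set found.

Let Offline be the algorithm that suits the objective, $\beta$ its ratio, and $r$ its number of greedy runs. Let $C(X)$ be the set of elements picked by these runs on the ground set $X$, so that $|C(X)|\le r\rho$. The *violators* of a set $K$ are
$$V(K)=\{u\in\mathcal N\setminus K: u\in C(K+u)\}.$$

**Lemma 2.** Let $K=C(X)$, and let $S$ be the output of Offline on $X$. Then $X\cap V(K)=\varnothing$, and $f(A)\le\beta f(S)$ for every independent set $A$ disjoint from $V(K)$.

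*Proof.* Each greedy step picks the best eligible element or ends the current run. Eligibility and ranking depend only on the earlier steps. Hence, deleting elements that are never picked changes no step, and the execution is the same on every set between $K$ and $X$. This proves the first claim.

Suppose the executions on $K\cup A$ and on $K$ differ. At the first difference, the former picks some $u\in A\setminus K$. The execution on $K+u$ then picks $u$ at the same step, contradicting $u\notin V(K)$. Thus, Offline returns $S$ on $K\cup A$, and the second claim follows from its guarantee. ∎

## 3 Streaming Algorithm for $k$-Set System Constraints

Algorithm 1 classifies the elements by the number of earlier greedy outcomes they violate, and samples each class separately. The classes shrink geometrically, so class $g$ fits in memory.

> **Algorithm 1: Sampling by Number of Violations**
>
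> 1. Let $\lambda=p\,n^{1/(g+1)}$ and $d=\lceil\lambda((r\rho+1)\ln(n+1)+2\ln p)\rceil$.
> 2. For $q=1,\dots,p$:
>    - For $0\le i\le g$, let $\mathcal N_{q,i}$ consist of the elements lying in exactly $i$ of the sets $V(K_1),\dots,V(K_{q-1})$.
>    - During pass $q$, use reservoir sampling to draw a uniform subset of size $\min\{d,|\mathcal N_{q,i}|\}$ from each $\mathcal N_{q,i}$. Let $X_q$ be the union of these samples.
>    - Let $K_q=C(X_q)$, and let $S_q$ be the output of Offline on $X_q$.
> 3. Return the best of $S_1,\dots,S_p$. The *exhaustive variant* also considers all independent subsets of $X_p$.

The class of an arriving element can be computed in polynomial time from $K_1,\dots,K_{q-1}$, and old samples need not be kept. This gives the following bound.

**Observation 3.** Algorithm 1 stores $O(p^2r\rho\,n^{1/(g+1)}\log(np))$ elements.

Next, we bound the number of violations of every element.

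**Lemma 4.** With probability at least $1-1/n$, every element violates at most $g$ of the sets $K_1,\dots,K_p$, and every element outside $X_p$ violates at most $g-1$ of the sets $K_1,\dots,K_{p-1}$.

*Proof.* Fix $q$, $i$ and the history before pass $q$. If a fixed set $K$ has $|V(K)\cap\mathcal N_{q,i}|>|\mathcal N_{q,i}|/\lambda$, then $X_q$ misses $V(K)$ with probability at most $e^{-d/\lambda}$. There are at most $(n+1)^{r\rho}$ candidates for $K_q$ and at most $p^2$ pairs $(q,i)$. By Lemma 2, $X_q$ does miss $V(K_q)$. A union bound therefore shows that, with probability at least $1-1/n$,
$$|V(K_q)\cap\mathcal N_{q,i}|\le|\mathcal N_{q,i}|/\lambda\qquad\text{for all }q,i.$$

Assume this event, and let $a_i=|\bigcup_q\mathcal N_{q,i}|$. Then $a_0=n$ and $a_{i+1}\le p\,a_i/\lambda$, so $a_g\le n^{1/(g+1)}\le d$. Hence $\mathcal N_{q,g}\subseteq X_q$ for every $q$. By Lemma 2, an element that reaches class $g$ violates no further set, and it belongs to all later samples. Both claims follow. ∎

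We can now prove the upper bounds in the table.

**Theorem 5.** Let $p>g\ge1$. With probability at least $1-1/n$, Algorithm 1 returns a $\beta\frac p{p-g}$-approximate solution, and its exhaustive variant returns a $(\beta\frac{p-1}{p-g}+1)$-approximate solution. Both use $p$ passes and have memory exponent $1/(g+1)$, and the former runs in polynomial time.

*Proof.* Order an optimal solution $O$ arbitrarily, and let $y_o$ be the marginal gain of $o\in O$ with respect to its predecessors. Submodularity and optimality give $y_o\ge f(o\mid O\setminus\{o\})\ge0$. Submodularity also gives $f(A)\ge f(\varnothing)+y(A)$ for all $A\subseteq O$, with equality for $A=O$.

Let $O_q=O\setminus V(K_q)$, and assume the event of Lemma 4. Every element of $O$ lies in at least $p-g$ of the sets $O_q$. By Lemma 2,
$$\beta\sum_{q=1}^pf(S_q)\ge\sum_{q=1}^pf(O_q)\ge pf(\varnothing)+(p-g)\,y(O)\ge(p-g)\,\mathtt{OPT},$$
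which proves the first ratio. Moreover, every element of $O\setminus X_p$ lies in at least $p-g$ of $O_1,\dots,O_{p-1}$. Thus,
$$\mathtt{OPT}=f(\varnothing)+y(O\cap X_p)+y(O\setminus X_p)\le f(O\cap X_p)+\frac{\beta}{p-g}\sum_{q=1}^{p-1}f(S_q),$$
which proves the second. ∎

One may assume $k\le n$, so the failure probability adds only $O(p)$ to the ratios in expectation.

## 4 Hiding a Solution from a Multi-Pass Algorithm

In this section we construct a distribution over streams, without yet specifying a constraint. Asymptotic notation refers to a parameter $N\to\infty$.

### 4.1 A Communication Problem

There are $P$ players. Player $t$ has a *schedule* $\{b_1<\dots<b_g\}\subseteq[p]$, whose dependence on $t$ we leave implicit. We put $b_0=0$ and $M=N^{3g}$.

The *secret* $\sigma$ consists of independent uniform *tags* $\omega_q\in[M]$ and *pointers* $x_{q,t}\in[N]$, for $q\in[p+1]$ and $t\in[P]$. We list them in the order
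$$\omega_1,x_{1,1},\dots,x_{1,P},\ \omega_2,x_{2,1},\dots,x_{2,P},\ \dots$$
and write $\sigma_{<(q,t)}$ for the part preceding $x_{q,t}$. Define
$$\gamma_{q,t}=(\omega_q,x_{q,1},\dots,x_{q,t-1})\in[M]\times[N]^{t-1}.$$

Player $t$ receives a table $\Gamma_t$, which has an entry in $[M]\times[N]^{t-1}$ for every string over $[N]$ of length at most $g$. The *planted* entries are
$$\Gamma_t(x_{b_1,t},\dots,x_{b_j,t})=\gamma_{b_j+1,t}\qquad(0\le j\le g).\tag{1}$$
All other entries are independent and uniform. The player is not told $\sigma$.

The players speak in the order $1,\dots,P$ for $p$ rounds. Step $(q,t)$ is the message of player $t$ in round $q$. Each message has $s$ bits and is a function of the speaker's table and all earlier messages. Intuitively, a player learns each of its pointers only after speaking in the corresponding round, so the last tag stays hidden.

**Lemma 6.** Let $W$ be a set of at most $\rho$ tags determined by the transcript, and let $\eta=((ps+1)/N)^{1/4}$. Then $\Pr[\omega_{p+1}\in W]\le\rho/M+2Pg\eta$.

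*Proof.* We may assume $Pg\eta\le1/2$. Fix a secret and a transcript. Let $\mathcal E_{t,j}$ be the set of tables satisfying (1) for the indices $0,\dots,j$. Let $\mathcal R_{t,q}$ be the set of tables that produce the first $q$ messages of player $t$, given the messages preceding each of them. For a uniform table $\Gamma$, put
$$\mu_t(q,j)=\Pr[\Gamma\in\mathcal R_{t,q}\mid\Gamma\in\mathcal E_{t,j}].$$
The tables are independent given $\sigma$. Hence, the probability of the transcript given $\sigma$ is $\prod_t\mu_t(p,g)$.

*An ideal experiment.* Draw $\sigma$ uniformly, and generate the messages in order as follows. At step $(q,t)$, let $j$ be the number of members of the player's schedule that are smaller than $q$. Draw a fresh uniform table from $\mathcal E_{t,j}\cap\mathcal R_{t,q-1}$, and send the message it produces. If this set is empty, send a fixed message.

Let $\pi_{q,t}$ be the conditional probability of the message sent. There are $2^s$ possible messages, so $\mathbb E\ln(1/\pi_{q,t})\le s\ln2$. Also, step $(q,t)$ uses only the part $\sigma_{<(q,t)}$ of the secret. Therefore, in the ideal experiment:

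> $(*)$ Given $\sigma_{<(q,t)}$ and the messages up to and including step $(q,t)$, the rest of $\sigma$ is uniform.

Applying $(*)$ to step $(p,P)$ shows that $\omega_{p+1}\in W$ has ideal probability at most $\rho/M$. It remains to show that the real and ideal distributions of the secret and transcript are within total variation distance $2Pg\eta$.

*The likelihood ratio.* For $j\in[g]$, define $\varphi_{t,j}=\mu_t(b_j,j)/\mu_t(b_j,j-1)$, with value zero if the denominator vanishes. Put $b_{g+1}=p$. Consider an outcome of positive ideal probability in which $\varphi_{t,1},\dots,\varphi_{t,j}>0$. Then
$$\mu_t(q,j)=\prod_{i\le j}\varphi_{t,i}\cdot\prod_{q'\le q}\pi_{q',t}>0\qquad(b_j\le q\le b_{j+1}).\tag{2}$$
This follows by induction from $\mu_t(0,0)=1$, the definition of $\varphi_{t,j}$, and the equality $\pi_{q,t}=\mu_t(q,j)/\mu_t(q-1,j)$ for $b_j<q\le b_{j+1}$. In particular, when all the $\varphi_{t,j}$ are positive, the real probability of the outcome is its ideal probability times $\prod_{t,j}\varphi_{t,j}$.

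*Bounding one factor.* Work in the ideal experiment, and fix $t$ and $j$. Let $G$ be the event that $\varphi_{t,i}\ge1-\eta$ for all $i<j$. Condition on $\sigma_{<(b_j,t)}$ and the messages through step $(b_j,t)$. This determines both $G$ and $\mu=\mu_t(b_j,j-1)$. Suppose $G$ holds. Then (2) gives
$$\mu\ge\tfrac12\prod_{q\le b_j}\pi_{q,t}.\tag{3}$$

Consider the $N$ table entries indexed by $(x_{b_1,t},\dots,x_{b_{j-1},t},x)$ for $x\in[N]$. For a uniform table in $\mathcal E_{t,j-1}$, they are independent and have the uniform distribution $U$. Let $\nu_x$ be the distribution of entry $x$ after conditioning also on $\mathcal R_{t,b_j}$. This conditioning has probability $\mu$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_xD_{\mathrm{KL}}(\nu_x\,\|\,U)\le\ln(1/\mu).$$

By Bayes' rule, $\varphi_{t,j}=\nu_x(\gamma)/U(\gamma)$ for $x=x_{b_j,t}$ and $\gamma=\gamma_{b_j+1,t}$. This pair is uniform by $(*)$. Thus, by the inequalities of Pinsker and Jensen, the conditional expectation of $\max\{0,1-\varphi_{t,j}\}$ is
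$$\frac1N\sum_x\|\nu_x-U\|_{\mathrm{TV}}\le\sqrt{\frac{\ln(1/\mu)}{2N}}.$$
Now remove the conditioning. Using (3), Jensen's inequality and Markov's inequality, we get
$$\Pr[G\text{ and }\varphi_{t,j}<1-\eta]\le\frac1\eta\sqrt{\frac{(ps+1)\ln2}{2N}}\le\eta.$$

By a union bound, all $Pg$ factors are at least $1-\eta$ with ideal probability at least $1-Pg\eta$. Every such outcome has real probability at least $1-Pg\eta$ times its ideal probability. The total variation distance is therefore at most $2Pg\eta$. ∎

### 4.2 From Tables to Streams

Let $\kappa,L,m\ge1$ and $R\ge2$ be integers. Only $m$ may depend on $N$, and it is at most polylogarithmic. Divide $P=\kappa L$ players into consecutive *levels* $1,\dots,L$ of $\kappa$ players each. The players of level $\ell$ share a schedule $J_\ell$. Put $m_\ell=mR^{L-\ell}$.

For every $v\in[N]^g$ and $i\in[m_\ell]$, a player $t$ of level $\ell$ contributes the element named
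$$\big(t,\ i,\ v,\ \Gamma_t(),\ \Gamma_t(v_1),\ \dots,\ \Gamma_t(v_1,\dots,v_g)\big).$$
Its weight is $1/m_\ell$, and the objective is the total weight $w$. The stream lists the elements in the order of their players, and $n=\Theta(mN^g)$. We write $S_\ell$ and $S_{<\ell}$ for the parts of a set $S$ in level $\ell$ and in lower levels.

For the element $u$ displayed above, we use the following terms.

- Its *guess for pass $b_j$* is $v_j$. The guess is *right* if $v_j=x_{b_j,t}$.
- It is *special* if all its guesses are right, and *ordinary* otherwise.
- $\operatorname{fail}(u)$ is the first pass for which its guess is wrong, or $p+1$ if $u$ is special.
- Its *claim for pass $b_j+1$* is $\Gamma_t(v_1,\dots,v_j)$, for $0\le j\le g$. A claim consists of a tag and a proposed pointer for each earlier player. It is *true* if it is a planted entry.
- Its *label* is the tag of its last claim.

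Call the stream *collision-free* if $\omega_1,\dots,\omega_{p+1}$ and the tags of all unplanted entries are pairwise distinct. There are $O(N^g)$ such tags and $M=N^{3g}$, so this happens with probability $1-o(1)$. The next observation follows from the definitions.

**Observation 7.** In a collision-free stream:

1. An element $u$ of level $\ell$ has a true claim for pass $q$ exactly when $q-1\in J_\ell\cup\{0\}$ and $q\le\operatorname{fail}(u)$.
2. Claims for the same pass made by elements of different players have equal tags exactly when both are true.
3. Two elements of one level have equal labels exactly when both are special or they share $t$ and $v$.
4. The label $\omega_{p+1}$ is carried exactly by the special elements of the levels with $p\in J_\ell$.

Lemma 6 shows that the elements in the last item cannot be found.

**Corollary 8.** Suppose the oracles are functions of the queried names, chosen independently of the secret and the tables. Let $\rho$ be at most polylogarithmic in $N$. A $p$-pass algorithm with $o(N)$ bits of memory has probability $o(1)$ of returning at most $\rho$ names of which one has label $\omega_{p+1}$.

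*Proof.* Fix the oracles and the random bits. The players simulate the algorithm by sending its memory state. Apply Lemma 6 to the labels in the output, taking $W=\varnothing$ if the output has more than $\rho$ names. ∎

### 4.3 Exposure and the Choice of Schedules

The next definition is the two-witness rule. It refers only to names, so an oracle can evaluate it without knowing the secret.

**Definition 9.** Let $u\in S$ belong to player $t$ of level $\ell$, and let $q\in J_\ell$. We call $u$ *$q$-exposed in $S$* if $S$ contains two elements, from two different levels above $\ell$, whose claims for pass $q$ have equal tags and both propose for $t$ a pointer different from $u$'s guess for pass $q$. An element is *exposed* if it is $q$-exposed for some $q$.

By Observation 7, in a collision-free stream $u$ is $q$-exposed exactly when its guess for pass $q$ is wrong and two higher levels of $S$ contain true claims for pass $q$. In particular, special elements are never exposed. Also, an exposed element remains exposed when $S$ grows.

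We use two families of schedules, each with an associated constant $c$:
$$\begin{aligned}
\text{(A)}\quad&J_\ell=\{p\}\cup\{q\in[p-1]:(q+\ell)\bmod(p-1)<g-1\},& c&=\tfrac{p-g}{p-1};\\
\text{(B)}\quad&J_\ell=\{q\in[p]:(q+\ell)\bmod p<g\},& c&=\tfrac{p-g}{p}.
\end{aligned}$$
In both families $|J_\ell|=g$. The schedules repeat with a period of at most $p$, and in each period at most a $c$ fraction of them omit any given pass. Hence, for every $q\in[p]$ and every interval $I$ of levels,
$$|\{\ell\in I:q\notin J_\ell\}|\le c|I|+p.\tag{4}$$

The following lemma is the reason that the gains of different passes cannot be combined.

**Lemma 10.** Let $S$ be a set of elements of a collision-free stream, none of which has label $\omega_{p+1}$. At most $cL+(p+1)(p+2)$ levels contain an element of $S$ that is not exposed in $S$.

*Proof.* Choose an unexposed representative from each such level. Scan the representatives from the lowest level upwards, and start a new interval of levels whenever $\operatorname{fail}(\cdot)$ reaches a new minimum. This produces at most $p+1$ disjoint intervals covering all the representatives.

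Fix one interval $I$. Let $u$ be its first representative and let $q=\operatorname{fail}(u)$. Every representative $u'$ in $I$ has $\operatorname{fail}(u')\ge q$.

If $q=p+1$, all representatives in $I$ are special. By Observation 7(4), their levels have $p\notin J_\ell$. By (4), there are at most $c|I|+p$ of them.

If $q\le p$, then $u$ has a wrong guess for pass $q$. By Observation 7(1), every later representative in $I$ whose level satisfies $q-1\in J_\ell\cup\{0\}$ has a true claim for pass $q$. Since $u$ is not exposed, there is at most one such representative. Any other later representative requires $q\ge2$ and lies in a level with $q-1\notin J_\ell$. By (4), $I$ contains at most $c|I|+p+2$ representatives.

Summing over the intervals proves the lemma. ∎

## 5 Inapproximability for $k$-Set System and $k$-Extendible System Constraints

We now define constraints that limit the weight of exposed elements. We may assume that an algorithm obeys its memory and query bounds on all inputs, valid or not, by stopping it when it exceeds them.

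### 5.1 $k$-Set Systems

Take $\kappa=2k$, $R\ge k$, $m=kR\lceil\log_2^2N\rceil$ and $\theta=1/k+1/R\le1$. The *index* of an element is the pair $(t,i)$ in its name, so level $\ell$ has $2km_\ell$ indices. Let $H_\ell$ be a uniformly random set of $k(1-1/R)m_\ell$ of them, independent of everything else. Note that $|H_\ell|\ge m_\ell$ and that $\theta m_\ell$ is an integer.

A set $S$ of names is independent if the following hold for every level $\ell$.

- **(S1)** Either $|S_\ell|\le m_\ell$, or the members of $S_\ell$ have a common label and their indices are distinct members of $H_\ell$.
- **(S2)** At most $\theta m_\ell$ members of $S_\ell$ are exposed in $S$.

Both conditions are preserved under taking subsets, and neither refers to the secret or the tables.

**Lemma 11.** On a collision-free stream, these conditions define a $k$-set system with $\rho\le km_1$ and $\mathtt{OPT}=k(1-1/R)L$.

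*Proof.* Every independent set $A$ has $|A_\ell|\le|H_\ell|$, and thus
$$\sum_{\ell\ge j}|A_\ell|\le km_j\qquad\text{for every }j.\tag{5}$$
The special elements with indices in $\bigcup_\ell H_\ell$ form an independent set with $|H_\ell|$ elements in each level. This gives the claims about $\rho$ and $\mathtt{OPT}$. Note also that, by (S1) and Observation 7(3), $A_\ell$ has at most $m_\ell$ ordinary elements.

Let $B$ be a base of $E$, and let $A\subseteq E$ be independent. We must show that $|A|\le k|B|$, so assume $A\not\subseteq B$. Let $j$ be the lowest level with $A_j\not\subseteq B$. For every $u\in A_j\setminus B$, the set $B+u$ is dependent. Adding $u$ can expose only $u$ itself and elements of lower levels. Hence, one of three cases applies.

*Case 1: for some such $u$, $B+u$ violates (S1).* Then $|B_j|\ge m_j$, and (5) gives $|A|\le|B_{<j}|+km_j\le k|B|$.

*Case 2: for some such $u$, $B+u$ violates (S2) at a level $\ell<j$.* Then $|B|>\theta m_\ell\ge\theta Rm_j\ge2m_j$. Therefore, $|A|\le|B|+km_j\le(1+k/2)|B|\le k|B|$.

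*Case 3: for every such $u$, $B+u$ violates (S2) at level $j$.* Then every such $u$ is exposed in $B+u$, and hence ordinary. Moreover, $B_j$ has at least $\theta m_j$ ordinary elements. Let $z$ be the number of special elements in $B_j$. These include all the special elements of $A_j$. Applying (5) to the levels above $j$, we obtain
$$|A|\le|B_{<j}|+z+m_j+km_j/R=|B_{<j}|+z+k\theta m_j\le k|B|.\qquad∎$$

Under schedules (B), the algorithm may find the special elements of the levels with $p\notin J_\ell$. The next lemma shows that polynomially many queries do not suffice to take more than $m_\ell$ of them.

**Lemma 12.** An algorithm making $\operatorname{poly}(n)$ queries has probability $o(1)$ of returning an independent set $S$ with $|S_\ell|>m_\ell$ for some $\ell$.

*Proof.* Run the algorithm with an oracle in which (S1) is replaced by $|S_\ell|\le m_\ell$, and regard its output as one more query. This execution is independent of the sets $H_\ell$.

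The two oracles can disagree on a query only if, for some $\ell$, its level $\ell$ part has more than $m_\ell$ distinct indices, all in $H_\ell$. Since $H_\ell$ contains at most half of the indices, this has probability at most $L2^{-m}=N^{-\omega(1)}$. By a union bound, with probability $1-o(1)$ the oracles agree on all the queries. In that case the real execution is identical, and its output, if independent, has $|S_\ell|\le m_\ell$ for all $\ell$. ∎

We are now ready to prove our main result.

**Theorem 13.** Let $k\ge2$, $p>g\ge1$ and $\delta<1/g$. Every randomized $p$-pass algorithm with memory exponent $\delta$ for maximizing a linear function over a $k$-set system has approximation ratio at least
$$\frac{k^2}{1+(k-1)c}\ \ge\ \frac kc-p^2,\qquad\text{where }c=\frac{p-g}{p-1}.$$
If the algorithm makes polynomially many oracle queries, the same bound holds with $c=\frac{p-g}p$.

*Proof.* Use schedules (A) for the first statement and (B) for the second. Fix $R$ and $L$, and let $N\to\infty$. Since $\rho=O(\log^2N)$ and $n=\Theta(N^g\log^2N)$, the algorithm uses $N^{g\delta}\operatorname{polylog}N=o(N)$ bits.

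We claim that, with probability $1-o(1)$, the stream is collision-free and the output $S$, if feasible, has two properties: it contains no label $\omega_{p+1}$, and $|S_\ell|\le m_\ell$ for all $\ell$. The first property is Corollary 8. Under (A) it implies that all elements of $S$ are ordinary, which gives the second. Under (B) the second property is Lemma 12.

For such an output, every level has weight at most $1$. By (S2), a level whose elements are all exposed has weight at most $\theta$. Lemma 10 now gives
$$w(S)\le\theta L+(1-\theta)cL+(p+1)(p+2).$$
The remaining outcomes add $o(1)$ to the expected value, since $\mathtt{OPT}$ does not depend on $N$. By Lemma 11, every collision-free stream is a valid instance. The ratio of the algorithm is therefore at least
$$\frac{k(1-1/R)}{\theta+(1-\theta)c+(p+1)(p+2)/L}.$$
Letting $R,L\to\infty$ yields $k/(c+(1-c)/k)=k^2/(1+(k-1)c)$. Finally, this quantity is at least $k/c-(1-c)/c^2$, and $c\ge1/p$. ∎

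For completeness, consider $p\le g$, in which case $\delta<1/p$. The same proof applies with tables of depth $p$, schedules $J_\ell=[p]$ and $c=0$. It gives a lower bound of $k^2$, matching the one-pass algorithm of [11]. Thus, $p>g$ is exactly the range in which a ratio linear in $k$ is possible.

### 5.2 $k$-Extendible Systems

In the system above, a single insertion can force many deletions. To get an extendible system, we let the capacity of a level decrease gradually as ordinary elements are added below it.

Use schedules (A) and $m=1$, and leave $\kappa$ as a parameter. Say that a set $S$ *confirms* level $\ell$ with label $\omega$ if $S_\ell$ contains elements of two different players that both have label $\omega$. A set $S$ is independent if the following hold.

- **(E1)** Every subset of $S_\ell$ that does not confirm $\ell$ has size at most $m_\ell$.
- **(E2)** If $S$ confirms $\ell$ with label $\omega$, then
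$$\frac{|S_\ell|}{\kappa m_\ell}+w(\{u\in S_{<\ell}:\text{the label of }u\text{ is not }\omega\})\le1.$$
- **(E3)** For every $q\in[p]$, the $q$-exposed elements of $S$ have total weight at most $1$.

These conditions depend only on names and are preserved under taking subsets.

On a collision-free stream they have a simpler meaning. A level is confirmed exactly when it contains special elements of two players. The set in (E2) consists of the ordinary elements of $S_{<\ell}$. Condition (E1) says that, for each player $t$ of level $\ell$, the ordinary elements of $S_\ell$ and the special elements of $t$ in $S$ together number at most $m_\ell$. It follows that each level has weight at most $\kappa$ and that the set of all special elements is independent. Hence, $\mathtt{OPT}=\kappa L$.

**Lemma 14.** On a collision-free stream, this system is $k$-extendible whenever $k\ge\kappa R/(R-1)+L+4R^{L-1}$.

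*Proof.* Let $S\subseteq T$ be independent, and let $u\notin T$ be an element of level $j$ with $S+u$ independent. Delete elements of $T\setminus S$ in four consecutive steps.

1. Delete all the ordinary ones.
2. Delete one element of each player of level $j$ that has one left.
3. For each $\ell>j$, delete $\lceil\kappa R^{j-\ell}\rceil$ elements of level $\ell$, or all of them if fewer are left.
4. Delete all those in levels that the remaining part of $T$ does not confirm.

By (E1), each of steps 1 and 4 deletes at most $\sum_\ell m_\ell\le2R^{L-1}$ elements. Step 2 deletes at most $\kappa$ elements, and step 3 at most $\kappa/(R-1)+L$. The total is at most $k$.

Let $T'$ be the remaining part of $T$ together with $u$. Its ordinary elements are exactly those of $S+u$. Call a level *open* if $T'$ contains an element of $T\setminus S$ in it. By step 4, every open level is confirmed by both $T$ and $T'$. In every other level, $T'$ agrees with $S+u$. We check the three conditions for $T'$.

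*(E1).* For levels other than $j$, the condition is inherited from $T$. Consider a player of level $j$. If step 2 deleted one of its elements, the count for this player is no larger than in $T$. Otherwise, the count is the same as in $S+u$.

*(E2).* At a level that is not open, the condition is the same as for $S+u$. At an open level $\ell$, the inequality holds for $T$, and we show that its left side has not increased. This is clear for $\ell<j$. For $\ell=j$, step 2 deleted at least one element, so $|T'_j|\le|T_j|$. For $\ell>j$, step 3 reduced the first term by at least $R^{j-\ell}/m_\ell=1/m_j=w(u)$, which covers any increase of the second term.

*(E3).* Fix $q$, and suppose $T'$ has a $q$-exposed element. Take the two highest levels of $T'$ containing true claims for pass $q$. Every $q$-exposed element is ordinary, lies below both levels, and is exposed by them. If one of these levels is open, then (E2) for that level bounds the exposed weight by $1$. Otherwise, the witnesses and the exposed elements all lie in $S+u$, and the bound follows from (E3) for $S+u$. ∎

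**Theorem 15.** Fix $p>g\ge1$, $\delta<1/g$ and $\varepsilon>0$. For all sufficiently large $k$, every randomized $p$-pass algorithm with memory exponent $\delta$ for maximizing a linear function over a $k$-extendible system has approximation ratio at least $(1-\varepsilon)\,k\,\frac{p-1}{p-g}$.

*Proof.* Fix $R$ and $L$, and take the largest $\kappa$ allowed by Lemma 14, so that $\kappa=(1-1/R)k-O_{R,L}(1)$. Here $\rho$ does not depend on $N$, and the algorithm uses $o(N)$ bits. By Corollary 8, with probability $1-o(1)$ the stream is collision-free and the output, if feasible, contains only ordinary elements.

For such an output, every level has weight at most $1$ by (E1), and the exposed elements have total weight at most $p$ by (E3). By Lemma 10, the output has weight at most $cL+(p+1)(p+2)+p$, where $c=\frac{p-g}{p-1}$. Letting $N\to\infty$ shows that the ratio is at least
$$\frac{\kappa L}{cL+(p+1)(p+2)+p}.$$
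This is at least $(1-\varepsilon)k/c$ once $R$ and $L$, and then $k$, are large enough. ∎

## 6 Conclusion

We have determined the leading term of the optimal ratio for submodular maximization over $k$-set systems, for every memory exponent $\delta\in(0,1)$ and every constant number $p\ge1/\delta$ of passes. This term is the same for linear, monotone and general submodular objectives. It depends on the memory only through $\lceil1/\delta\rceil$, and requiring polynomial time multiplies it by exactly $p/(p-1)$.

Two gaps remain. For $k$-extendible systems, we have settled the case of unbounded computation, but we do not know whether polynomial time costs the same extra factor. For a fixed $k$, our bounds for linear objectives over $k$-set systems differ by an additive $O(p^2)$.
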